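\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\levy}{L\'{e}vy}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\OPT}{OPT}

\title{Description Complexity of Affiliated Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Affiliation is the usual model of correlated values in auction theory. We prove that it forces dependence to be local. For every affiliated distribution on $[0,1]^n$, each bidder can be assigned at most $2^{\poly(1/\eps)}$ neighbors, regardless of $n$, so that the distribution of her value given theirs is within \levy\ distance $\eps$ of its distribution given all other values, on average over bidders and values. For fixed $\eps$, these conditional distributions can therefore be learned in polynomial time from $O(\log n)$ samples. If values have $B$ binary digits, they can be described with $O(n(B+\log n))$ bits and learned from $O(B\log(nB))$ rounds of posted prices. The three bounds are tight for constant $B$ and small constant $\eps$, and without affiliation each becomes $2^{\Omega(n)}$. For large $n$, the same data yield an auction of identical items to unit-demand bidders that is within an additive $\eps n$ of the optimal dominant-strategy, ex post individually rational revenue.
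\end{abstract}

\section{Introduction}

A random vector with finite support and mass function $\mu$ is \emph{affiliated} if
\begin{equation}\label{eq:aff}
\mu(x\vee y)\,\mu(x\wedge y)\ \ge\ \mu(x)\,\mu(y)\qquad\text{for all }x,y,
\end{equation}
where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. A general vector of values $v\in[0,1]^n$ is affiliated if, however the range of each coordinate is cut into finitely many intervals, the vector of interval indices is affiliated. This covers every density that satisfies \eqref{eq:aff} \cite{KR80}.

Milgrom and Weber \cite{MW82} brought this condition to auction theory, where it is as common for correlated bidders as Myerson's regularity \cite{Mye81} is for a single one. Elsewhere it is called total positivity (MTP$_2$) or the FKG lattice condition. Up to an increasing rescaling of each coordinate, examples include:
\begin{itemize}
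\item values that are independent given a hidden common factor, with monotone likelihood ratios;
\item Gaussian vectors with nonnegative partial correlations;
\item ferromagnetic Ising models on any graph, at any temperature, with any external fields and any set of hidden spins.
\end{itemize}

\paragraph{Describing Affiliated Distributions}
Paes Leme, Sivan, Teng and Worah \cite{PSTW23b} measured the strength of regularity by counting the bits that describe a regular distribution, and turned a short description into an algorithm that learns from posted prices. We carry out this program for affiliation. The question now is the dependence on the number of bidders $n\ge 2$, since affiliated distributions on $\{0,1\}^n$ already have $2^n-1$ free parameters.

In a dominant-strategy auction, bidder $i$ faces a price that depends on the other values $v_{-i}$. The object that the seller needs is thus the conditional CDF $F_i(\cdot\mid v_{-i})$ of $v_i$. As in \cite{PSTW23b}, we compare CDFs in the \levy\ distance
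\[
d_L(F,G)=\inf\{\delta:\ F(u-\delta)-\delta\le G(u)\le F(u+\delta)+\delta\ \text{ for all }u\}.
\]

\begin{definition}
A \emph{model} assigns a CDF $\hat F_i(\cdot\mid v_{-i})$ to every $i$ and $v_{-i}$. Its \emph{error} on a distribution is
\[
\frac1n\sum_{i=1}^n\E\, d_L\big(\hat F_i(\cdot\mid v_{-i}),\,F_i(\cdot\mid v_{-i})\big).
\]
A class has a \emph{$b$-bit description with error $\eps$} if some list of $2^b$ models contains a model of error at most $\eps$ for each distribution in the class.
\end{definition}

Our main result says that, in this sense, every affiliated distribution is close to having the Markov property with neighborhoods of bounded size.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is $D=2^{\poly(1/\eps)}$ with the following property. For every $n$ and every affiliated distribution on $[0,1]^n$, there are sets $N_i\subseteq[n]\setminus\{i\}$ with $|N_i|\le D$ such that
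\[
\frac1n\sum_{i=1}^n\E\, d_L\big(F_i(\cdot\mid v_{N_i}),\,F_i(\cdot\mid v_{-i})\big)\le\eps .
\]
\end{theorem}

The theorem assumes no smoothness, no underlying graph and no decay of correlations. To count bits, we say that values \emph{have $B$ digits} if they are multiples of $2^{-B}$, where $B\ge1$. Throughout, $O_\eps(\cdot)$ hides a factor that is at most doubly exponential in $\poly(1/\eps)$.

\begin{theorem}\label{thm:bits}
Affiliated distributions on $[0,1]^n$ with $B$-digit values have a description of $O_\eps(n(B+\log n))$ bits with error $\eps$. For error $1/20$, $\Omega(n\log n)$ bits are necessary even when $B=1$. Without affiliation, $2^{\Omega(n)}$ bits are necessary.
\end{theorem}

\paragraph{Application: Pricing Query Complexity}
A pricing query \cite{PSTW23a} reveals only whether a value is at least a posted price. In one \emph{round} of pricing queries, a fresh profile $v$ is drawn, and the learner posts one price $p_i$ to each bidder and sees the bits $\one\{v_i\ge p_i\}$. A \emph{sample} reveals the whole profile.

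\begin{theorem}\label{thm:learn}
Fix $\eps>0$. For every affiliated distribution on $[0,1]^n$, a model with expected error at most $\eps$ can be learned from $O_\eps(\log n)$ samples. If values have $B$ digits, it can instead be learned from $O_\eps(B\log(nB))$ rounds of pricing queries. The running time is polynomial, with exponent $2^{\poly(1/\eps)}$. For $\eps=1/20$ and $B=1$, $\Omega(\log n)$ samples or rounds are necessary, and $2^{\Omega(n)}$ are necessary without affiliation.
\end{theorem}

\paragraph{Application: Auctions}
Suppose that $K$ identical items are for sale and each bidder wants one. We call an auction \emph{truthful} if it is dominant-strategy incentive compatible and ex post individually rational, both in expectation over its own coins. Let $\OPT$ be the supremum of the expected revenue of truthful auctions designed with full knowledge of the distribution.

\begin{theorem}\label{thm:auction}
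Fix $\eps>0$. Let $n\ge n_0(\eps)=2^{\poly(1/\eps)}$ and $K\le n$, and let the values be affiliated on $[0,1]^n$. From $O_\eps(\log n)$ samples, or from $O_\eps(B\log(nB))$ rounds of pricing queries if values have $B$ digits, one can compute in polynomial time a truthful auction with expected revenue at least $\OPT-\eps n$. The lower bounds of Theorem~\ref{thm:learn} hold for this task too, with $K=n$.
\end{theorem}

The guarantee is additive, so it is informative when the optimal revenue is of order $n$. It says nothing about the sale of a single item.

\paragraph{Why Average over Bidders?}
One bidder can depend on everybody. Let $v_1$ be a fair bit, and let each other value be an independent noisy copy that equals $v_1$ with probability $1/2+n^{-1/3}$. This distribution is affiliated. For large $n$ the other values nearly determine $v_1$, while a bounded number of them say almost nothing about it.

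Some limit on precision is also needed for a finite description. Let $v_1$ be uniform on two unknown real numbers, and let $v_2\in\{0,1\}$ indicate the larger one. No finite list of models tells apart every such pair of numbers.

\paragraph{Related Work}
The sample complexity of auctions is well understood for independent bidders \cite{CR14,GHZ19}. Pricing queries to a single buyer are studied in \cite{PSTW23a,PSTW23b,TWZ26,JTWZ26}. For correlated bidders with a known distribution, Segal \cite{Seg03} analyzes prices that depend on the other bids, and Roughgarden and Talgam-Cohen \cite{RT16} characterize optimal auctions under affiliation and a regularity condition. When a buyer's values are correlated across items, Dughmi, Han and Nisan \cite{DHN14} prove exponential lower bounds on samples and on description length. Brustle, Cai and Daskalakis \cite{BCD20} avoid them by \emph{assuming} a graphical model.

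The closest statistical results that we know concern parametric subclasses. Soloff, Guntuboyina and Jordan \cite{SGJ20} estimate an affiliated Gaussian, with correlations bounded away from one, from $O(\log n)$ samples in a per-coordinate loss. Kelner et al.\ \cite{KKMM20} learn sparse affiliated Gaussians, and Bresler, Koehler and Moitra \cite{BKM19} learn ferromagnetic models of bounded degree with hidden spins.

Our proof borrows several ideas. Graham and Grimmett \cite{GG06} used sequential sampling to transfer influence inequalities from product measures to FKG measures. We use it to apply Friedgut's junta theorem \cite{Fri98}, through the binary expansion of \cite{BKKKL92}. The entropy computation in Lemma~\ref{lem:cost} follows the transport proof of the four functions theorem \cite{GRST21}. The recursion in Lemma~\ref{lem:patch} is Razborov's argument on submodular complexity measures \cite{Raz92}. Reducing covariances by conditioning on a few coordinates is known as pinning \cite{Mon08,RT12}.

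\section{Description Complexity of Affiliated Distributions}

All of our lower bounds come from one construction. We state it for even $n$; for odd $n$, add a bidder with a constant value.

\begin{theorem}\label{thm:lb}
Let $n=2r\ge4$ and $N=\lfloor\log_2r\rfloor$. There is a random affiliated distribution $\mu$ on $\{1/2,1\}^n$ with the following property. Let $\Theta$ be a $b$-bit string jointly distributed with $\mu$, and let $\gamma=(1+b/r)/N$. Then every model determined by $\Theta$ has expected error at least $1/8-O(\sqrt\gamma)$. Every truthful auction of $n$ items determined by $\Theta$ falls short of $\OPT$ by at least $(1/16-O(\sqrt\gamma))n$ in expectation. If $\mu$ need not be affiliated, the same holds with $N=\lfloor2^{r/4}\rfloor$.
\end{theorem}

\begin{proof}
Identify the values $1/2$ and $1$ with the bits $0$ and $1$. The first $r$ bidders hold independent fair bits $a=(a_1,\dots,a_r)$. The other $r$ are \emph{followers}. Follower $i$ independently holds $c_i=a_{\sigma(i)}$ with probability $1/2$, and a fresh fair bit otherwise. Here $\sigma:[r]\to[r]$ is a uniformly random map that specifies $\mu$. The mass function is a product of factors satisfying \eqref{eq:aff}, so $\mu$ is affiliated. In the unrestricted case we take instead $c_i=\phi_i(a)$, with independent uniformly random Boolean functions $\phi_i$.

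Entropies in this proof are in bits. Let $a^1,\dots,a^N$ be independent draws of $a$, and let $c^1,\dots,c^N$ be the resulting vectors $c$. We claim that
\[
H(c^1,\dots,c^N\mid a^1,\dots,a^N)\ge r(N-1).
\]
In the affiliated case, the $r$ strings $(c_i^1,\dots,c_i^N)$ are conditionally independent. Each has expected collision probability at most $2^{-N}+1/r\le2^{1-N}$, and hence conditional entropy at least $N-1$. In the unrestricted case, the draws of $a$ are distinct with probability at least $1-1/N$, and then all $rN$ bits are independent. This proves the claim. Conditioning on $\Theta$ removes at most $b$ bits, so subadditivity gives $H(c\mid a,\Theta)\ge r(1-\gamma)$.

Reveal the coordinates of $c$ at independent uniform times in $[0,1]$. Let $\delta(u)$ be the average over $i$ of one minus the entropy of $c_i$ given $a$, $\Theta$ and the other coordinates revealed by time $u$. This function is nonnegative and increasing, and the chain rule gives $\int_0^1\delta\le\gamma$. Hence $\delta(1/2)\le2\gamma$. The values of the other followers can be generated from the coordinates revealed by time $1/2$. By Pinsker's inequality, the posterior probability of $c_i=1$, given $\Theta$ and all other values, is on average within $O(\sqrt\gamma)$ of $1/2$.

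Given $\mu$ and the other values, follower $i$ has value $1$ with probability $1/4+c_i/2$. These two laws are at \levy\ distance $1/2$. So a model errs by at least $1/4-O(\sqrt\gamma)$ on an average follower. With $n$ items, the optimal auction offers each bidder her conditional monopoly price, and no truthful auction earns more from any bidder. It earns $5/8$ from each follower, whereas an auction determined by $\Theta$ earns at most $1/2+O(\sqrt\gamma)$ from an average one.
\end{proof}

Error $1/20$, or a revenue loss of $n/20$, therefore requires $b=\Omega(nN)$ for large $n$. Once the learner's coins are fixed, a sample or a round gives it $n$ bits. This proves the lower bounds in Theorems~\ref{thm:bits}, \ref{thm:learn} and~\ref{thm:auction}.

\subsection{Influences in an affiliated distribution}

Until Section~\ref{sec:general}, all distributions have finite support. The plan is to generate the values one at a time, in random order, from independent uniform seeds. Apart from a short initial segment, which we call the head, the seeds have bounded total influence on a typical bidder, so few of them matter to her. Section~\ref{sec:copies} compares runs that have different heads. It will imply that the head acts on a bidder essentially through one number. Section~\ref{sec:twins} shows that a bounded set of other bidders accounts for this number. Section~\ref{sec:finite} combines these facts and converts dependence on few seeds into dependence on few values.

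``Increasing'' means nondecreasing on the support. We use the following standard facts about an affiliated vector $X=(X_1,\dots,X_M)$; see \cite{FKG71,KR80,MW82}.
\begin{itemize}
\item[(A1)] The support is closed under $\vee$ and $\wedge$. Affiliation is preserved by deleting or duplicating a coordinate, by applying an increasing map to a coordinate, and by conditioning on the values of some coordinates.
\item[(A2)] Increasing functions of $X$ have nonnegative covariance.
\item[(A3)] If $f$ is increasing, then so is $z\mapsto\E[f\mid X_S=z]$.
\end{itemize}
With the law of total covariance, these imply:
\begin{itemize}
\item[(A4)] For increasing $f$ and $g$, the quantity $\E\Cov(f,g\mid X_S)$ is nonnegative and decreases as $S$ grows.
\end{itemize}

The \emph{rank} of $X_j$ given $X_S$ is
\begin{equation}\label{eq:rank}
R=(1-\xi)\Pr[X_j<u\mid X_S]+\xi\Pr[X_j\le u\mid X_S]\quad\text{evaluated at }u=X_j,
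\end{equation}
where $\xi$ is uniform on $(0,1)$ and independent of $X$. The rank is uniform and independent of $X_S$. By (A3), \emph{once $X_j$ and $\xi$ are fixed, the rank is a decreasing function of $X$.}

Let $\lambda(u)=\ln\frac{u}{1-u}$, and let $h$ be the binary entropy function in nats. We have $\int_u^1\lambda=h(u)$, $\int_0^1\lambda^2=\pi^2/3<4$ and $2u(1-u)\le h(u)\le2\sqrt u$. For increasing $f$, define the \emph{influence}
\[
\iota(f;X_j\mid X_S)=\E[f(X)\lambda(R)].
\]

\begin{lemma}\label{lem:inf}
Let $f$ be increasing with values in $[0,1]$.
\begin{itemize}
\item[(a)] $\E\big(\E[f\mid X_S,X_j]-\E[f\mid X_S]\big)^2\le\iota(f;X_j\mid X_S)\le1$.
\item[(b)] $\iota(f;X_j\mid X_S)$ decreases as $S$ grows.
\item[(c)] Cut the range of $X_j$ into intervals, each of which has probability at most $\delta$ or contains only one point of the support. If $\bar X_j$ is the index of the interval containing $X_j$, then $\iota(f;X_j\mid\bar X_j)\le\delta$.
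\end{itemize}
\end{lemma}

\begin{proof}
The function $G(u)=\E[f\mid X_S,R=u]$ is increasing by (A3), and $\iota(f;X_j\mid X_S)=\E\int h\,dG$. Given $X_S$,
\[
\Var G(R)=\int\Cov\big(G(R),\one\{R>u\}\big)\,dG(u)\le\int u(1-u)\,dG(u)\le\int h\,dG\le1,
\]
which proves (a). In (c), an interval with one support point contributes nothing. Any other interval contributes at most $\delta$ times the increase of $\E[f\mid X_j=\cdot\,]$ across it, and these increases add up to at most $1$.

For (b), after conditioning on the smaller set we may assume that it is empty. Let $R$ be the unconditional rank and $R'$ the rank given the larger set. Given $X_j$ and $\xi$, the function $f$ is increasing and $\lambda(R')$ is decreasing. So (A2) gives the first inequality in
\[
\E[f\lambda(R')]\le\E\big[\E[f\mid X_j]\,\lambda(R')\big]\le\E\big[\E[f\mid X_j]\,\lambda(R)\big]=\E[f\lambda(R)].
\]
The second is the rearrangement inequality: $R$ and $R'$ have the same law, and $\E[f\mid X_j]$ is an increasing function of $R$.
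\end{proof}

The \emph{sampler} of $X$ takes independent uniform seeds $U_1,\dots,U_M$ and sets $X_j$ to the $U_j$-quantile of its law given $X_{<j}$. By (A3), the output is increasing in the seeds. If the sampler is started from given values of an initial segment, the output is also increasing in those values. The seed $U_j$ is the rank of $X_j$ given $X_{<j}$, for independent uniform variables $\xi_1,\dots,\xi_M$ that are independent of $X$. For a function $f$ of the seeds we write $\iota_j(f)=\E[f\lambda(U_j)]$. When $f$ is an increasing function of $X$, this equals $\iota(f;X_j\mid X_{<j})$.

\begin{lemma}\label{lem:junta}
Let $f:(0,1)^M\to\{0,1\}$ be increasing with $\sum_j\iota_j(f)\le I$, where $I\ge1$, and let $\beta\in(0,1)$. Then, with probability at least $1-\beta$, $f$ agrees with an increasing Boolean function of $2^{O(I/\beta)}$ coordinates. Each of these coordinates has $\iota_j(f)\ge2^{-O(I/\beta)}$.
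\end{lemma}

\begin{proof}
The total influence of a Boolean function of fair bits is the sum, over the bits, of the probability that flipping the bit changes the function. Friedgut's theorem \cite{Fri98} states that a function of total influence $O(I)$ agrees, with probability at least $1-\beta/8$, with a function of $2^{O(I/\beta)}$ bits.

Fix all seeds except $U_j$, so that $f=\one\{U_j>s\}$ almost surely for some $s$. Then $\iota_j(f)=\E h(s)$. Flipping the $a$-th binary digit of $U_j$ changes $f$ with probability at most $\min\{2s,2(1-s),2^{1-a}\}$, and the sum of this over $a$ is $O(h(s))$. As a function of the digits, $f$ therefore has total influence $O(I)$. Fix all but a large finite number of digits at random. With positive probability, the result has total influence $O(I)$ and differs from $f$ with probability at most $\beta/8$. So $f$ differs with probability at most $\beta/4$ from a function of a set $J$ of $2^{O(I/\beta)}$ seeds.

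Resampling all seeds outside $J$ changes $f$ with probability at most $\beta/2$. Resampling $U_j$ alone changes it with probability $\E[2s(1-s)]\le\iota_j(f)$. Remove from $J$ every $j$ with $\iota_j(f)<\beta/(2|J|)$. Resampling all seeds outside the remaining set changes $f$ with probability at most $\beta$, and a suitable fixing of those seeds gives the required function.
\end{proof}

Influences are small when bidders come in random order. Let $Y=x_1+\dots+x_n$ be a sum of bits, one for each bidder, and let $S$ be a uniformly random set of $\ell$ bidders. Estimating $Y$ from the sample mean shows that $\E\Var(Y\mid x_S)\le n^2/(\ell+1)$. Now suppose that the bits are generated by a sampler, and that $L$ is a set of seeds whose complement determines $x_S$. The variables $\lambda(U_j)$ are independent and have mean zero, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\E\sum_{j\in L}\E\big[Y\lambda(U_j)\mid U_{L^c}\big]^2\ \le\ 4\,\E\Var(Y\mid U_{L^c})\ \le\ \frac{4n^2}{\ell+1}.
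\end{equation}
Here the outer expectation includes the random order.

\subsection{Copies with a common tail}\label{sec:copies}

Let $x\in\{0,1\}^n$ be affiliated with law $\mu$. Split the seeds of its sampler into a \emph{head} $V=U_{\le m}$ and a \emph{tail} $W=U_{>m}$, and write $x=x(V,W)$. We call $x^\ell=x(V^\ell,W)$, for independent heads $V^1,V^2,\dots$, \emph{copies} of $x$. A \emph{word} is a random vector built from finitely many copies by a fixed expression in $\vee$ and $\wedge$. By (A1), words lie in the support of $\mu$. For a word $w$ and $j>m$, let
\[
p_j(w)=\Pr_\mu[x_j=1\mid x_{<j}=w_{<j}],\qquad P_j(w)=\Pr[w_j=1\mid\text{all heads},\ U_{m+1},\dots,U_{j-1}].
\]
Thus $p_j$ is what $\mu$ would predict, and $P_j$ is the true probability. Define the \emph{cost}
\[
c(w)=\E\Big[-\ln\mu(w)-\sum_{j>m}h(P_j(w))\Big].
\]

\begin{lemma}\label{lem:cost}
Every copy has cost at most $m$. For all words $w$ and $w'$,
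\[
c(w\vee w')+c(w\wedge w')\le c(w)+c(w')\qquad\text{and}\qquad c(w)\ge2\sum_{j>m}\E\big(P_j(w)-p_j(w)\big)^2\ge0 .
\]
\end{lemma}

\begin{proof}
By induction on the expression, $w_j=\one\{U_j>1-P_j(w)\}$ almost surely, and $P_j(w\vee w')$ and $P_j(w\wedge w')$ are the maximum and the minimum of $P_j(w)$ and $P_j(w')$. The entropy terms on the two sides of the first inequality are therefore equal, and the inequality follows from \eqref{eq:aff}. Writing $\mu(w)$ as a product of conditional probabilities gives
\[
c(w)=\E\Big[-\ln\Pr_\mu[x_{\le m}=w_{\le m}]\Big]+\sum_{j>m}\E\,\mathrm{kl}\big(P_j(w)\,\|\,p_j(w)\big),
\]
where $\mathrm{kl}$ is the binary relative entropy. Pinsker's inequality yields the lower bound. For a copy we have $P_j=p_j$, so the cost is $H(x_{\le m})\le m$.
\end{proof}

The first consequence is that, as seen from a typical later bidder, one of two copies is almost above the other.

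\begin{corollary}\label{cor:cross}
For two copies $x$ and $x'$, let $\gamma_j=p_j(x\vee x')-p_j(x\wedge x')-|p_j(x)-p_j(x')|$. Then $\sum_{j>m}\E\gamma_j^2\le2m$.
\end{corollary}

\begin{proof}
We have $\gamma_j=(p_j-P_j)(x\vee x')+(P_j-p_j)(x\wedge x')$. By Lemma~\ref{lem:cost}, the sum is at most $c(x\vee x')+c(x\wedge x')\le2m$.
\end{proof}

For the second consequence, take $k$ copies and put $i$ and $j$ in the same \emph{class} if $x_i^\ell=x_j^\ell$ for all $\ell\le k$. For a set $A$ of bidders, let $H_V(x_A)$ be the entropy of $x_A(V,W)$ over a fresh head $V$, with $A$ and $W$ fixed. There can be $2^k$ classes, but the sum of their entropies is bounded by a polynomial in $k$.

\begin{lemma}\label{lem:patch}
$\displaystyle\E\sum_{\text{classes }A}H_V(x_A)\le5k^2(m/n)^{1/4}\,n$.
\end{lemma}

\begin{proof}
Let $T_r$ be the word that equals $1$ wherever at least $r$ of the $k$ copies do. The words $T_1,\dots,T_k$ are obtained by sorting the copies through exchanges $(w,w')\mapsto(w\vee w',w\wedge w')$. Hence $\sum_rc(T_r)\le km$.

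Fix $1\le r<k$, and let $\Omega$ be the set of bidders at which exactly $r$ copies equal $1$. We build a word of low cost that equals a different new copy on each class inside $\Omega$. For any copy $z$, the word $[z]=T_{r+1}\vee(T_r\wedge z)$ agrees with $z$ on $\Omega$ and costs at most $(k+1)m$. Put $a_\ell=[x^\ell]$. Let $\bar a_\ell$ equal $1$ wherever at least $r$ of the $k-1$ copies other than $x^\ell$ do. It costs at most $km$ and equals $1-x^\ell$ on $\Omega$. All these words lie between $T_{r+1}$ and $T_r$, so they agree outside $\Omega$.

Let $w_0=[z]$ for a new copy $z$. Given $w_{\ell-1}$, take two versions $w,w'$ of it that use disjoint sets of new copies, and set
\[
w_\ell=(w\wedge a_\ell)\vee(w'\wedge\bar a_\ell)=(w\vee\bar a_\ell)\wedge(w'\vee a_\ell).
\]
Apply Lemma~\ref{lem:cost} to both expressions. By symmetry, $w'$ can then be replaced by $w$ in each term, and we obtain
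\[
2c(w_\ell)\le c(w\wedge a_\ell)+c(w\wedge\bar a_\ell)+c(w\vee\bar a_\ell)+c(w\vee a_\ell)\le2c(w)+c(a_\ell)+c(\bar a_\ell).
\]
So the final word $w^*=w_k$ costs at most $(k+1)^2m$. Distinct classes in $\Omega$ receive distinct new copies, whose heads are independent. Therefore
\[
\E\sum_{A\subseteq\Omega}H_V(x_A)=H(w^*\mid W,V^1,\dots,V^k)\le H(w^*\mid W).
\]

For $j>m$, guess that $w^*_j=\one\{U_j>1-p_j(w^*)\}$. The guess is wrong with probability $e_j=\E|P_j(w^*)-p_j(w^*)|$. By Lemma~\ref{lem:cost} and Cauchy--Schwarz, $\sum_je_j\le2k\sqrt{mn}$. Given $W$, the word is determined by its first $m$ bits and the positions of the wrong guesses. Thus
\[
H(w^*\mid W)\le m+\sum_{j>m}2\sqrt{e_j}\le m+3\sqrt k\,(m/n)^{1/4}n .
\]
Now sum over $r$. The two classes with $r\in\{0,k\}$ contribute at most $m$ each, since $x$ is determined by $W$ and $x_{\le m}$.
\end{proof}

\subsection{Accounting for the head}\label{sec:twins}

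In this subsection the sampler lists the bits in uniformly random order, and expectations include that order. For a fixed tail $W$, bidder $i$ defines a function $x_i(\cdot,W)$ of the head. A set of bidders is \emph{$\zeta$-separated} if any two of these functions are at $L^1$ distance at least $\zeta$. We will show that separated sets are small when the head is short. The first step is that their members hardly depend on the second half of the head. In each statement, $C$ is a sufficiently large absolute constant and $\zeta\in(0,1]$.

\begin{lemma}\label{lem:stage}
Let $m\ge1$ and $\beta=(m/n)^{1/32}\le\zeta/C$. Let $P$ be a $\zeta$-separated set that is determined by the order and $W$. Let $L=\{\lfloor m/2\rfloor+1,\dots,m\}$, and let $s_i$ be the probability, given the order and $W$, that resampling $U_L$ changes $x_i$. Then $\E\sum_{i\in P}s_i=O(\sqrt\beta\,n)$.
\end{lemma}

\begin{proof}
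Condition on the order and on all seeds outside $L$, and let $f_i$ be $x_i$ as a function of $U_L$. Put $\omega_u=\sum_i\iota_u(f_i)$ for $u\in L$. By \eqref{eq:bessel} and Cauchy--Schwarz,
\[
\E\sum_u\omega_u^2\le 8n^2/m\qquad\text{and}\qquad\E\sum_u\omega_u\le3n .
\]
Discard the bidders with $\sum_u\iota_u(f_i)>1/\beta$, who number at most $3\beta n$ in expectation. For every other $i$, Lemma~\ref{lem:junta} gives a function $\tilde f_i$ that differs from $f_i$ with probability at most $\beta$. It depends only on the seeds in $J_i=\{u:\iota_u(f_i)\ge\tau\}$, where $\tau=2^{-O(1/\beta^2)}$. The number of ordered pairs with $J_i\cap J_j\neq\emptyset$ is at most $\sum_u(\omega_u/\tau)^2$, which has expectation at most $8\beta^{-32}\tau^{-2}n$.

Form classes from $k=\lceil\beta^{-3}\rceil$ new copies. Two members of $P$ share a class with probability at most $e^{-\zeta k}\le e^{-C/\beta^2}$. Discard each remaining $i\in P$ that shares a class with another remaining $j\in P$ for which $J_i\cap J_j\ne\emptyset$. For large $C$, this removes at most $\beta n$ bidders in expectation. The set $P'$ of survivors does not depend on $U_L$.

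Within a class $A$, the functions $\tilde f_i$ with $i\in A\cap P'$ use disjoint seeds, so they are independent. Taking entropies over $U_L$,
\[
H(x_A)\ \ge\ \sum_{i\in A\cap P'}\big(H(\tilde f_i)-H(f_i\oplus\tilde f_i)\big)\ \ge\ \sum_{i\in A\cap P'}\big(H(\tilde f_i)-2\sqrt\beta\big).
\]
Conditioning reduces entropy, so the average of the left side over the first half of the head is at most $H_V(x_A)$. Also, resampling $U_L$ changes $f_i$ with probability at most $H(\tilde f_i)+2\beta$. Summing over the classes and applying Lemma~\ref{lem:patch}, we get
\[
\E\sum_{i\in P}s_i\le4\beta n+(2\beta+2\sqrt\beta)n+5k^2\beta^8n=O(\sqrt\beta\,n).\qedhere
\]
\end{proof}

This bound improves as the head gets shorter, so we can halve the head until nothing is left.

\begin{lemma}\label{lem:pack}
If $m\le(\zeta/C)^{32}n$, then a largest $\zeta$-separated set has expected size at most $2+O\big((m/n)^{1/64}n/\zeta\big)$.
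\end{lemma}

\begin{proof}
Draw all the seeds $U$, and let $P$ be a largest $\zeta$-separated set for the tail $U_{>m}$. Let $m_r=\lfloor m/2^r\rfloor$, and define functions of an independent head $V\in(0,1)^m$ by $f_i^r(V)=x_i(V_{\le m_r},U_{>m_r})$. The set
\[
P_r=\{i\in P:\ \|f_i^r-f_i^0\|_1\le\zeta/3\}
\]
is determined by the order and $U_{>m_r}$. It is $(\zeta/3)$-separated for head length $m_r$. Given the order and $U_{>m_r}$, the expectation of $\|f_i^{r+1}-f_i^r\|_1$ is the quantity $s_i$ of Lemma~\ref{lem:stage} for that head length. Hence
\[
\E\sum_{r:\,m_r\ge1}\ \sum_{i\in P_r}\|f_i^{r+1}-f_i^r\|_1\le\sum_rO\big((m_r/n)^{1/64}n\big)=O\big((m/n)^{1/64}n\big).
\]
When $m_r=0$, each $f_i^r$ is a constant, so $|P_r|\le2$. Every other member of $P$ is absent from some first $P_r$. By the triangle inequality, it has by then contributed more than $\zeta/3$ to the sum on the left.
\end{proof}

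Let $\theta_i=\E_W[x_i(V,W)]$. This is the conditional mean of $x_i$ given the first $m$ bits, and it is an increasing function of them. Define
\begin{equation}\label{eq:chi}
\chi_i=\min\big\{\E\Cov(x_i,\theta_i\mid x_N):\ N\subseteq[n]\setminus\{i\},\ |N|\le\zeta^{-4}\big\},
\end{equation}
where the order is held fixed. Note that $\chi_i\ge0$, and that it depends only on $i$ and on the set of the first $m$ bidders.

\begin{lemma}\label{lem:twins}
If $1/\zeta$ is an integer and $1\le m\le(\zeta/C)^{256}n$, then $\E\sum_i\chi_i=O(\zeta n)$.
\end{lemma}

\begin{proof}
Let $d=\zeta^{-2}$. Draw a tail $W'$ and take a largest $\zeta$-separated set for it. By Lemma~\ref{lem:pack}, its expected size is $O(\zeta^3n)$. Assign each bidder $i$ to a member $j$ of this set such that $\phi_i=x_j(\cdot,W')$ is within $\zeta$ of $x_i(\cdot,W')$. With $W'$ frozen, $\phi_i$ is an increasing function of the first $m$ bits.

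Split the bidders assigned to each member into blocks of size $d$. This leaves over $O(\zeta n)$ bidders in expectation. For a block $i_1,\dots,i_d$ with common function $\phi$,
\[
\sum_{s=1}^d\E\Cov(x_{i_s},\phi\mid x_{i_1},\dots,x_{i_{s-1}})=\E\Big[\phi\sum_{s=1}^d\big(x_{i_s}-\E[x_{i_s}\mid x_{i_1},\dots,x_{i_{s-1}}]\big)\Big]\le\sqrt d,
\]
because martingale differences are orthogonal. By (A4), $\sum_i\E\Cov(x_i,\phi_i\mid x_{N_i})$ is then $O(\zeta n)$ in expectation, as long as each $N_i$ contains the predecessors of $i$ in her block.

Repeat this with $d$ independent tails, and let $N_i$ collect all predecessors of $i$, so that $|N_i|\le d^2$. Let $\bar\phi_i$ be the average of the $d$ functions $\phi_i$. The average of the $d$ functions $x_i(\cdot,W')$ has expected $L^1$ distance at most $d^{-1/2}=\zeta$ from $\theta_i$, so $\E\|\bar\phi_i-\theta_i\|_1\le2\zeta$. Replacing $\bar\phi_i$ by $\theta_i$ changes the expected covariance by at most this amount.
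\end{proof}

\subsection{Describing a distribution with finite support}\label{sec:finite}

We can now prove the main theorem for a single price.

\begin{theorem}\label{thm:price}
Let $v$ be affiliated with finite support, let $p$ be a price, and let $1/\eta$ be a positive integer. Put $x_i=\one\{v_i\ge p\}$ and $g_i=\E[x_i\mid v_{-i}]$. There are sets $N_i\subseteq[n]\setminus\{i\}$ of size at most $2^{\poly(1/\eta)}$ such that
\[
\frac1n\sum_i\E\big(g_i-\E[x_i\mid v_{N_i}]\big)^2=O(\eta).
\]
\end{theorem}

\begin{proof}
Let $\pi$ be a uniformly random order of the bidders, and let $i=\pi(n)$. We construct a random set $N\not\ni i$ of the required size with $\E\Var(g_i\mid v_N)=O(\eta)$. The theorem follows by giving each bidder her best outcome of the construction.

\paragraph{Step 0} We choose the length of the head. Let $\zeta=\eta^2$ and $\alpha=(\zeta/C)^{256}(2\eta^{-6})^{-\eta^{-6}}$. If $n<1/\alpha$, we take $N=[n]\setminus\{i\}$. Otherwise, let $m_s=(2\eta^{-6})^s\lfloor\alpha n\rfloor$ for $0\le s\le\eta^{-6}$. These numbers are all at most $(\zeta/C)^{256}n\le n/8$.

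The sequence $\theta^{(j)}=\E[x_i\mid x_{\pi(1)},\dots,x_{\pi(j)}]$ is a martingale in $[0,1]$. So for some $s<\eta^{-6}$ we have $\E(\theta^{(m_{s+1})}-\theta^{(m_s)})^2\le\eta^6$. Set $m=m_s$ and $\theta=\theta^{(m)}$. Apply Corollary~\ref{cor:cross} to the bits in the order $\pi$, and average over $\pi$. This gives an integer $t$ with $\eta^{-6}m\le t<2\eta^{-6}m$ such that
\begin{equation}\label{eq:scale}
\E|\gamma_{t+1}|\le2\eta^3\qquad\text{and}\qquad\E|\theta^{(t)}-\theta|\le\eta^3 .
\end{equation}

From now on we use the sampler of the vector
\[
X=\big(x_{\pi(1)},\dots,x_{\pi(t)},\ v_{\pi(1)},\dots,v_{\pi(n-1)},\ x_i\big),
\]
which is affiliated by (A1). Its head $V$ consists of the first $m$ seeds. Write $y(V,W)$ for its last coordinate. The average of $y$ over $W$ is $\theta=\theta(V)$, and its average over the last seed alone is $g_i$.

\paragraph{Step 1} We show that the head acts on $y$ essentially through $\theta$. For independent heads $V,V'$, let
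\[
\kappa(V,V')=\Pr_W[y(V,W)\ne y(V',W)]-|\theta(V)-\theta(V')|\ \ge0 .
\]
Let $b$ and $b'$ be the first $t$ bits of the two runs. Continuing the sampler from $b\wedge b'$ and from $b\vee b'$, with the same later seeds, bounds both runs from below and from above. Given $b$ and $b'$, the last coordinates of the two runs therefore differ with probability at most $\theta^{(t)}(b\vee b')-\theta^{(t)}(b\wedge b')$. Bidders $\pi(t+1)$ and $\pi(n)$ play symmetric roles, so this has expectation $\E\gamma_{t+1}+\E|\theta^{(t)}(b)-\theta^{(t)}(b')|$. By \eqref{eq:scale},
\begin{equation}\label{eq:kappa}
\E\kappa\le4\eta^3 .
\end{equation}

\paragraph{Step 2} We show that the tail has small total influence:
\begin{equation}\label{eq:total}
\E\sum_{j>m}\iota_j(y)\le I,\qquad\text{where }I=O(\log(n/m))=\poly(1/\eta).
\end{equation}
Consider first the seeds of the bits $x_{\pi(j)}$ with $m<j\le t$ and of the values $v_{\pi(j)}$ with $j\le n/2$. Let the values with $j\le t$ form one block, with parameter $\ell=t$. Split the other indices into dyadic blocks, each contained in a range $\ell<j\le2\ell$. There are $O(\log(n/m))$ blocks. Each has at most $\ell$ seeds, and the seeds before it determine $x_{\pi(1)},\dots,x_{\pi(\ell)}$. By \eqref{eq:bessel} and Cauchy--Schwarz, the expected influence of a block on $Y=\sum_{i'}x_{i'}$ is at most $2n$.

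The influence of one of these seeds on a given $x_{i'}$ is nonnegative and depends only on the first half of $\pi$. Given that half, $i$ is uniform among at least $n/2$ bidders. So each block has expected influence at most $4$ on $y$.

For $t<j<n$, the expected influence on $y$ of the seed of $v_{\pi(j)}$ is $\E\,\iota(x_{\pi(n)};v_{\pi(j)}\mid v_{\pi(1)},\dots,v_{\pi(j-1)})$. By Lemma~\ref{lem:inf}(b) and symmetry, this decreases in $j$. The range $j>n/2$ thus contributes at most a constant times as much as the range $n/4<j\le n/2$. The last seed contributes at most $1$, and \eqref{eq:total} follows.

\paragraph{Step 3} We approximate $g_i$ by a function of $\theta$ and a few seeds. For $a\in\{0,\eta,\dots,1\}$, let $\psi_a(\theta)=\max\{0,1-|\theta-a|/\eta\}$ and $\rho_a=\E_V\psi_a(\theta(V))$. The functions $\psi_a$ add up to $1$. If $\rho_a\ge\eta^2$, draw a reference head $V^a$ with density $\psi_a(\theta(\cdot))/\rho_a$ and set $f_a=y(V^a,\cdot)$. Otherwise set $f_a=0$.

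The indices with $\rho_a<\eta^2$ have total weight at most $2\eta$. For the others, $\psi_a(\theta(V))>0$ implies $|\theta(V)-\theta(V^a)|\le2\eta$, and the density of $V^a$ is at most $\eta^{-2}$. So \eqref{eq:kappa} gives
\[
\E\sum_a\psi_a(\theta(V))\,|y(V,W)-f_a(W)|\le2\eta+2\eta+\eta^{-2}\,\E\kappa=O(\eta).
\]
By \eqref{eq:total} and the choice of the densities, $\E\sum_a\rho_a\sum_{j>m}\iota_j(f_a)\le I$. Replace $f_a$ by $0$ if $\sum_{j>m}\iota_j(f_a)>I/\eta$. Replace every other $f_a$ by the function that Lemma~\ref{lem:junta} gives for $\beta=\eta$. Since $V$ and $W$ are independent, each of these two changes adds at most $\eta$ to the expected error.

Finally, average $\sum_a\psi_a(\theta)f_a$ over the last seed. The result is a function $\Phi(\theta,U_J)$ with values in $[0,1]$ that satisfies
\begin{equation}\label{eq:Phi}
\E|g_i-\Phi(\theta,U_J)|=O(\eta).
\end{equation}
It is increasing in $U_J$ and $(1/\eta)$-Lipschitz in $\theta$. The set $J$ has size $2^{\poly(1/\eta)}$ and does not contain the last seed.

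\paragraph{Step 4} We pass from seeds to values. Fix $\pi$ and the reference heads. Let $N$ consist of the bidders to whom the coordinates $X_j$, $j\in J$, belong, together with a set attaining the minimum in \eqref{eq:chi}.

Condition on $v_N$ and on the variables $\xi_j$ of \eqref{eq:rank}. The conditional law of $v$ is affiliated. For $j\in J$ the coordinate $X_j$ is now fixed, so its rank $U_j$ is a \emph{decreasing} function of $v$. On the other hand, $\theta$ is increasing in $v$. It follows that $\theta/\eta-\Phi(\theta,U_J)$ is increasing in $v$. So is $g_i$, and (A2) gives
\[
\Cov(g_i,\Phi\mid v_N,\xi)\le\eta^{-1}\Cov(g_i,\theta\mid v_N)=\eta^{-1}\Cov(x_i,\theta\mid v_N).
\]
The equality holds because $\theta$ and $v_N$ are functions of $v_{-i}$. By (A4), the right side has expectation at most $\chi_i/\eta$. Given the first $m$ bidders, $i$ is uniform among the rest, so Lemma~\ref{lem:twins} gives $\E\chi_i=O(\eta^2)$. Together with \eqref{eq:Phi},
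\[
\E\Var(g_i\mid v_N)=\E\big[(g_i-\E[g_i\mid v_N])(g_i-\Phi)\big]+\E\Cov(g_i,\Phi\mid v_N,\xi)=O(\eta).\qedhere
\]
\end{proof}

\subsection{Describing a general affiliated distribution}\label{sec:general}

No bound so far depends on the size of the support. Given any affiliated $v$, take finer and finer partitions of $[0,1]$ into intervals, which have a cut at $p$ and generate the Borel sets. By martingale convergence, conditional expectations given the discretized values converge in $L^2$ to those given the exact values. There are finitely many choices of the sets $N_i$, so one choice works for infinitely many of the partitions. Hence Theorem~\ref{thm:price} holds for every affiliated distribution.

Let $q$ be a positive integer. For each \emph{grid price} $p\in\{1/q,2/q,\dots,1\}$, write $x_{i,p}=\one\{v_i\ge p\}$ and $g_{i,p}=\E[x_{i,p}\mid v_{-i}]$. Call a finite partition of the range of $v_j$ into intervals \emph{$\delta$-fine} if each interval has probability at most $\delta$ or has $v_j$ almost surely constant on it. We refer to the intervals as \emph{cells}, and write $\bar v_j$ for the cell of $v_j$.

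\begin{lemma}\label{lem:grid}
There is $D=2^{\poly(q)}$ such that every affiliated distribution has sets $N_i\subseteq[n]\setminus\{i\}$ of size at most $D$ with the following property. If all partitions are $\delta$-fine for $\delta=1/(q^3D)$, then
\[
\frac1n\sum_i\sum_p\E\big(g_{i,p}-\E[x_{i,p}\mid\bar v_{N_i}]\big)^2\le\frac2{q^2}.
\]
The same bound holds with $v_{N_i}$ in place of $\bar v_{N_i}$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:price} to each grid price, with $\eta$ a small constant times $q^{-3}$, and take the union of the resulting sets. This gives the bound $q^{-2}$ for the exact values $v_{N_i}$.

Now start from $\bar v_{N_i}$ and reveal the exact values one at a time. For finite support, Lemma~\ref{lem:inf} shows that each step changes the conditional mean of $x_{i,p}$ by at most $\delta$ in mean square. The general case follows by the limit above, along partitions that refine the cells. These martingale increments are orthogonal, so passing to cells adds at most $qD\delta=q^{-2}$.
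\end{proof}

\paragraph{Putting it all together}
Suppose that two distributions on $[0,1]$ have probabilities of sale that differ by at most $\Delta$ at every grid price. Then their \levy\ distance is at most $\Delta+1/q$. So Lemma~\ref{lem:grid}, with $q=O(1/\eps)$, proves Theorem~\ref{thm:main}.

More generally, given estimates $\hat g_{i,p}(\bar v_{N_i})\in[0,1]$, define
\begin{equation}\label{eq:Delta}
\Delta_i=\max_p|\hat g_{i,p}-g_{i,p}|,\qquad\bar\Delta=\frac1n\sum_i\E\Delta_i .
\end{equation}
Take the distribution on $\{0,1/q,\dots,1\}$ whose probability of sale at $p$ is $\max_{p'\ge p}\hat g_{i,p'}$. This is a model of error at most $\bar\Delta+1/q$.

For Theorem~\ref{thm:bits}, cut just before and just after each quantile of $v_j$ whose order is a multiple of $\delta$. This gives a $\delta$-fine partition with $O(1/\delta)$ cells, which takes $O_\eps(B)$ bits to record. Each set $N_i$ takes $O_\eps(\log n)$ bits. The table of the numbers $\E[x_{i,p}\mid\bar v_{N_i}]$, rounded to multiples of $1/q$, takes $O_\eps(1)$ bits per bidder. By Lemma~\ref{lem:grid} we have $\bar\Delta=O(1/q)$, which proves the upper bound.

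\section{Pricing Query Complexity of Learning an Affiliated Distribution}

The learner knows neither the cells nor the neighborhoods, and one pricing query does not reveal which cell a value lies in. Because neighborhoods have bounded size, it can still estimate every table that might be relevant. By the discussion after \eqref{eq:Delta}, the next result proves the upper bounds in Theorem~\ref{thm:learn}.

\begin{theorem}\label{thm:tables}
Fix $q$, let $D$ be as in Lemma~\ref{lem:grid}, and let the values be affiliated. In polynomial time one can learn partitions, sets $N_i\not\ni i$ of size at most $D$, and estimates $\hat g_{i,p}(\bar v_{N_i})$ with $\E\bar\Delta=O(1/q)$. This takes $O_q(\log n)$ samples or, for $B$-digit values, $O_q(B\log(nB))$ rounds of pricing queries.
\end{theorem}

\begin{proof}
Let $\delta=1/(q^3D)$. We use enough data that all the estimates below are accurate simultaneously with probability at least $1-1/q$.

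\paragraph{Step 1} We find $\delta$-fine partitions. With $O_q(\log n)$ samples, the Dvoretzky--Kiefer--Wolfowitz inequality makes every empirical marginal CDF accurate to $\delta/4$. Cut just before and just after each empirical quantile whose order is a multiple of $\delta/2$. The cells between these points have probability at most $\delta$.

With pricing queries, we treat all bidders in parallel. Let $s(p)=\Pr[v_j\ge p]$. For every multiple $u$ of $\delta/4$ in $(0,1)$, run a binary search over the multiples of $2^{-B}$ in $[0,1+2^{-B}]$, estimating $s$ to within $\delta/4$ at each step. The search ends at adjacent prices $p<p'$ with $s(p)\ge u-\delta/4$ and $s(p')\le u+\delta/4$. Cut at both. In total this takes $O_q(B\log(nB))$ rounds.

Suppose that a cell $[r,r')$ has probability more than $\delta$. Then some $u$ satisfies $s(r')+\delta/4<u<s(r)-\delta/4$. The prices found for this $u$ satisfy $p<r'$ and $p'>r$. Neither lies strictly inside the cell, so $[r,r')\subseteq[p,p')$, and the cell contains only one possible value.

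In both cases we also cut at the grid prices. Each bidder then has at most $Q=O_q(1)$ cells.

\paragraph{Step 2} For every set $A$ of at most $D+1$ bidders and every tuple $z$ of cells, we estimate $\Pr[\bar v_A=z]$ to within $q^{-3}Q^{-D-1}$. There are $O_q(n^{D+1})$ such numbers, so $O_q(\log n)$ samples suffice by Hoeffding's inequality.

With pricing queries, we use the identity $\one\{v_j\in[r,r')\}=\one\{v_j\ge r\}-\one\{v_j\ge r'\}$. It expresses $\Pr[\bar v_A=z]$ as a signed sum of at most $2^{D+1}$ numbers of the form $\Pr[v_j\ge r_j\text{ for all }j\in A]$. In each round, offer every bidder an independent, uniformly random endpoint of her cells. A given tuple $(r_j)_{j\in A}$ is then offered with probability at least $(Q+1)^{-D-1}$, independently of the values. So $O_q(\log n)$ rounds suffice here too.

\paragraph{Step 3} Fix $i$. Consider any set $N\not\ni i$ of size at most $D$, and any tables $\hat g_{i,p}(\bar v_N)$ whose entries are multiples of $q^{-2}$ in $[0,1]$. Step 2 determines the loss
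\[
\sum_p\E(\hat g_{i,p}-x_{i,p})^2=\sum_p\E(\hat g_{i,p}-g_{i,p})^2+\sum_p\E(g_{i,p}-x_{i,p})^2
\]
to within $q^{-2}$. We minimize the estimated loss by exhaustive search over the $O_q(n^D)$ candidates. The last sum is the same for all candidates. By Lemma~\ref{lem:grid}, the chosen tables therefore satisfy $\frac1n\sum_{i,p}\E(\hat g_{i,p}-g_{i,p})^2=O(q^{-2})$. This gives $\bar\Delta=O(1/q)$.
\end{proof}

\section{Auctions with Affiliated Bidders}

With unlimited supply, the seller can offer each bidder the price that maximizes $p\,\hat g_{i,p}$. With $K<n$ items there is a difficulty: a bid moves the prices of other bidders, and so can affect whether an item is left for the bidder herself. We avoid this by sending neighbors to separate markets. The construction combines a random partition of the bidders \cite{GHKSW06} with the ex ante relaxation \cite{CHMS10,Ala14}.

\begin{proof}[Proof of Theorem~\ref{thm:auction}]
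The lower bounds were shown after Theorem~\ref{thm:lb}. For the upper bound, fix an output of Theorem~\ref{thm:tables}. Add to the grid the price $2$, which nobody accepts, with $\hat g_{i,2}=g_{i,2}=0$.

\paragraph{The auction} Assign the bidders independently and uniformly to $k=\lceil n^{1/4}\rceil$ markets, each with $\lfloor K/k\rfloor$ items. Bidder $i$ is \emph{active} if no member of $N_i$ is in her market. Inactive bidders receive nothing and pay nothing, and their expected number is at most $nD/k$.

Let $G$ be the set of active bidders in one market. The estimates $\hat g_{i,p}$ for $i\in G$ depend only on the bids $v_{-G}$. Solve a linear program to find independent random grid prices $P_i$ that maximize
\[
\sum_{i\in G}\E[P_i\,\hat g_{i,P_i}]\qquad\text{subject to}\qquad\sum_{i\in G}\E[\hat g_{i,P_i}]\le K/k,
\]
and let $L_G$ be the optimal value. Go through $G$ in a fixed order and, while items last, sell at price $P_i$ to each bidder who bids at least $P_i$. A bidder's own bid affects neither her price nor whether an item remains at her turn. So the auction is truthful, for every outcome of its coins.

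\paragraph{Upper bound on $\OPT$} By duality there is $\nu\ge0$, determined by $G$ and $v_{-G}$, such that
\[
L_G=\nu K/k+\sum_{i\in G}\max_p\,(p-\nu)\hat g_{i,p}.
\]
The maxima vanish for $\nu\ge1$, so we can take $\nu\le1$. Consider any truthful auction, with allocation probabilities $a_i(v)$ and expected payments $t_i(v)\le1$. For one buyer and a seller with cost $\nu$, a posted price maximizes profit \cite{Mye81,RZ83}. Apply this given $v_{-i}$ and round the price down to the grid. For $i\in G$ we get
\[
\E[t_i-\nu a_i\mid v_{-i}]\le\max_p\,(p-\nu)\hat g_{i,p}+\Delta_i+1/q .
\]
For fixed $v$, the sum of the $a_i(v)$ over a random market has mean at most $K/k$ and variance at most $n$. Hence $\E[\nu\sum_{i\in G}a_i]\le\E[\nu K/k]+\sqrt n$. Adding up the markets and the inactive bidders,
\begin{equation}\label{eq:opt}
\OPT\le\E\sum_GL_G+n\big(\bar\Delta+1/q+D/k\big)+k\sqrt n .
\end{equation}

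\paragraph{Revenue of the auction} If items never ran out, the expected revenue would be at least $\E\sum_GL_G-n\bar\Delta$. Each bidder who is turned away costs at most $1$. Let $e_i=\one\{v_i\ge P_i\}-\hat g_{i,P_i}$. The number of bidders turned away in $G$ is at most
\[
1+\Big(\sum_{i\in G}\hat g_{i,P_i}-K/k\Big)^{+}+\Big|\sum_{i\in G}e_i\Big| .
\]
The middle term has expectation at most $\sqrt n$, since the prices are independent given $v_{-G}$.

For the last term, fix the assignment to markets. For distinct $i,j\in G$, both $e_j$ and $P_i$ are determined by $v_{-i}$ and the coins of the auction. Conditioning on these gives $\E[e_ie_j]\le\E\Delta_i$. Thus
\[
\E\Big|\sum_{i\in G}e_i\Big|\le\sqrt{|G|\Big(1+\sum_{i\in G}\E\Delta_i\Big)},
\]
and by Cauchy--Schwarz these bounds add up to at most $\sqrt{n(k+n\bar\Delta)}$.

Comparing with \eqref{eq:opt}, the auction falls short of $\OPT$ by $O\big(n\sqrt{\bar\Delta}+n/q+Dn^{3/4}\big)$. In expectation over the learner's data, this is $O(n/\sqrt q+Dn^{3/4})$. It is at most $\eps n$ for a suitable $q=O(\eps^{-2})$ and all $n\ge n_0(\eps)=O((D/\eps)^4)$.
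\end{proof}

\end{document}
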